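# The Convergence Rate of Inexact Preconditioned Steepest Descent in the Limit of Small Random Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Munthe-Kaas proved a sharp one-step bound for steepest descent with an inexactly solved preconditioner $M$, and observed that small random errors can speed the method up. We determine the size of this effect when first the number of iterations tends to infinity and then the relative error tends to zero. We assume that the system $Ax=b$ has order $n\ge3$ and that the extreme eigenvalues of $M^{-1}A$ are simple. The error directions are independent and identically distributed, with mean zero, isotropic covariance and a bounded density. The limiting rate is an explicit integral. It does not depend on the starting vector, and it is strictly larger than the Kantorovich rate. We find its exact range over all preconditioners with a given preconditioned spectrum. For $M=I$ it is smaller than the Chebyshev rate, but can be of the same order. For the one-dimensional Poisson problem with $M=I$, it exceeds the Kantorovich rate by the factor $1+1/n+o(1/n)$.

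## 1 Introduction

Suppose that the preconditioning system in each steepest descent step is solved with a relative residual $\delta$. Munthe-Kaas (87) gave a lower bound for the convergence rate, and showed that a single step can attain it. As $\delta\to0$ his bound tends to the Kantorovich rate $\ln\frac{\kappa+1}{\kappa-1}$, where $\kappa=\mathrm{cond}(M^{-1}A)$. His experiments used random errors, and for small $\delta$ the inexact method was often faster than the exact one. In this paper we ask how far small random errors can raise the rate above his bound.

For exact solves, Akaike (59) showed that the normalized residuals approach one member of a family of two-point cycles. The stable cycles and their rates are known, but the cycle that is reached depends on the starting vector; see Pronzato, Wynn and Zhigljavsky (06). For adversarial errors, sharp bounds are given by Knyazev and Lashuk (07) and by de Klerk, Glineur and Taylor (17). Acceleration by random step lengths is studied by Raydan and Svaiter (02) and by Altschuler and Parrilo (24), where the randomness is not a small perturbation. These results do not give the rate for small random errors in the solve.

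We show, under assumptions (H1) and (H2) below, that such errors select one probability distribution on Akaike's cycles, and we compute it. The main difficulty is that the errors carry the iteration towards the ends of the stable family, where the attraction to the cycles disappears. We must also exclude that it lingers near other cycles, or near eigenvectors, where the normalized iteration is singular.

Theorem 8 gives the limiting rate and Theorem 10 its exact range. Section 3 treats $M=I$. All results concern the limit $k\to\infty$ followed by $\delta\to0$. We do not estimate how small $\delta$ must be.

## 2.1 The algorithm with random errors

Let $A$ and $M$ be real symmetric positive definite matrices of order $n$. For $k=0,1,2,\dots$ put

$$r_k=b-Ax_k,\qquad Mz_k=r_k+\delta\|r_k\|u_k,\qquad x_{k+1}=x_k+\frac{(z_k,r_k)}{(z_k,Az_k)}\,z_k. \tag{2.1}$$

Norms and inner products are Euclidean. We assume throughout:

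**(H1)** $n\ge3$, and the eigenvalues of $M^{-1}A$ satisfy $\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$.

**(H2)** The $u_k$ are independent copies of a random unit vector $u$. It has a bounded density on the sphere, $Eu=0$, and $Euu^T=I/n$.

Munthe-Kaas obtained $u$ by normalizing a uniform vector from $[-1,1]^n$. This choice satisfies (H2). We use his average convergence rate

$$\mathrm{cnvrte}(0,k)=-\frac1{2k}\ln\frac{(r_k,A^{-1}r_k)}{(r_0,A^{-1}r_0)}.$$

A prime on a sum or product restricts it to $1<i<n$. We write

$$\kappa=\frac{\lambda_n}{\lambda_1},\qquad h=\frac{\lambda_n-\lambda_1}2,\qquad \ell_i=(\lambda_i-\lambda_1)(\lambda_n-\lambda_i),\qquad \ell_*=\max_i\ell_i\le h^2 .$$

In Section 2, $\delta>0$ is sufficiently small, and $c,C$ denote positive constants that do not depend on $\delta$ or on the iterate.

## 2.2 Derivation of a Markov chain

Let $W=M^{-1/2}AM^{-1/2}$. An orthogonal change of basis preserves (H2), so we take $W=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. The entries of $M$ and $N=M^{-1}$ always refer to this basis $e_1,\dots,e_n$.

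The vectors $s^{(k)}=M^{-1/2}r_k/\|M^{-1/2}r_k\|$ form a Markov chain on the unit sphere. By (2.1), a step from $s$ to $s'$ is

$$\xi=(s,Ms)^{1/2}M^{-1/2}u,\quad p=s+\delta\xi,\quad \beta=\frac{(p,Wp)}{(p,s)},\quad w=\beta s-Wp,\quad s'=\frac{w}{\|w\|}. \tag{2.2}$$

We have $(s',p)=0$. The step multiplies $(r,A^{-1}r)$ by

$$R=\frac{(w,W^{-1}w)}{\beta^2(s,W^{-1}s)},\qquad c\|w\|^2\le R\le1 .$$

We write $E_s$ for expectation given $s$. Thus $E_s\xi=0$ and $E_s\xi\xi^T=(s,Ms)N/n$. Define

$$\rho(s)=(s,Ws),\qquad w^0=\rho s-Ws,\qquad d(s)=\|w^0\|\le h .$$

Then

$$w=w^0+(\beta-\rho)s-\delta W\xi,\qquad \beta-\rho=O(\delta). \tag{2.3}$$

For $d(s)>0$ the exact step is $Ts=w^0/d(s)$. Two exact steps give $(T^2s)_i=\mu_i(s)s_i$, where

$$\mu_i(s)=\frac{(\rho(s)-\lambda_i)(\rho(Ts)-\lambda_i)}{d(s)\,d(Ts)}.$$

Put $Z(s)=\|T^2s-s\|$. The first lemma belongs to the classical theory of Akaike (59). We include the short proof.

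**Lemma 1.** *Let $d(s)>0$.*

*(i) $d(Ts)\ge d(s)$, and $d(Ts)^2-d(s)^2\ge d(s)^2Z(s)^2$.*

*(ii) If $Z(s)=0$, then $s$ lies in the sum of two eigenspaces, with eigenvalues $\lambda<\lambda'$, and $\mu_i=1+(\lambda_i-\lambda)(\lambda_i-\lambda')/d^2$ for all $i$.*

*(iii) $(Ts)_1(Ts)_n=-s_1s_n\bigl(1+d^{-2}\sum'\ell_is_i^2\bigr)$.*

**Proof.** We have $(Ts,s)=0$ and $(WTs,s)=-d(s)$. Hence $\rho(Ts)Ts-WTs$ has inner product $d(s)$ with $s$. This gives $d(Ts)\ge d(s)$ and $Z^2=2-2d(s)/d(Ts)$, and (i) follows.

If $Z=0$, then $\mu_i-1$ is a quadratic in $\lambda_i$ with leading coefficient $d^{-2}$. It vanishes whenever $s_i\ne0$, which proves (ii).

Part (iii) follows from $(\rho-\lambda_1)(\lambda_n-\rho)=d^2+\sum'\ell_is_i^2$. ♦

Let

$$y=(s_2,\dots,s_{n-1}),\qquad P=|s_1s_n|,\qquad \sigma=\operatorname{sign}(s_1s_n).$$

By (iii), each set $\{P\ge\eta\}$ with $\eta>0$ is mapped into itself by $T$. On this set

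$$c_\eta\|y\|^2\le P\circ T-P\le C_\eta\|y\|^2. \tag{2.4}$$

The circle $y=0$ consists of the points $e(\vartheta)=e_1\cos\vartheta+e_n\sin\vartheta$. At those with $P>0$, direct calculation gives

$$d=h|\sin2\vartheta|=2hP,\qquad Te(\vartheta)=e(\vartheta-\sigma\pi/2),\qquad \mu_i=1-\frac{\ell_i}{d^2}. \tag{2.5}$$

For an exact step from such a point,

$$R=1-\frac1{\rho\,(s,W^{-1}s)}=\frac{d^2}{\lambda_1\lambda_n+d^2}. \tag{2.6}$$

Next we express the convergence rate through stationary distributions. Put $\Gamma_\delta(s)=E_s(-\frac12\ln R)$.

**Lemma 2.** *We have $E_s(\ln R)^2\le C(d+\delta)^{-2}$. The chain has a stationary distribution. If $r_0\ne0$, then almost surely the sequence $\mathrm{cnvrte}(0,k)$ is bounded, and each of its limit points equals $\int\Gamma_\delta\,d\pi_\delta$ for some stationary distribution $\pi_\delta$.*

**Proof.** We first show that

$$\Pr\nolimits_s\{\|w\|\le t(d+\delta)\}\le Ct\qquad(t>0).$$

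We may assume $t\le\frac12$. By (2.3) the event is empty unless $d\le C\delta$. In that case choose a unit vector $v\perp s$. Since $(w,v)=-(Ws,v)-\delta(\xi,Wv)$, the event confines $u$ to a slab of width $Ct$. For $n\ge3$, (H2) gives such a slab probability at most $Ct$.

It follows that $w\ne0$ almost surely, and that

$$E_s(\ln R)^2\le C\bigl(1+\ln^2(d+\delta)\bigr)\le C(d+\delta)^{-2}.$$

For fixed $\delta$, therefore, $\Gamma_\delta$ is continuous. So is $s\mapsto E_sF(s')$ for every continuous $F$.

Apply the strong law for martingale differences of bounded variance to $F(s^{(j+1)})-E_{s^{(j)}}F(s')$, for a countable dense set of continuous $F$. It shows that almost surely every weak limit of the empirical distributions of the chain is stationary. Such limits exist by compactness. The same law gives

$$\mathrm{cnvrte}(0,k)-\frac1k\sum_{j<k}\Gamma_\delta(s^{(j)})\to0$$

almost surely. ♦

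## 2.3 Convergence rate of the algorithm (2.1)

We must find the limit of the stationary distributions as $\delta\to0$. We begin by showing that they avoid the eigenvectors and stay close to the cycles.

**Lemma 3.** *Every stationary distribution satisfies*

$$\int(d+\delta)^{-2}d\pi_\delta\le C,\qquad \int_{d\ge\eta}Z^2\,d\pi_\delta\le C_\eta\delta^2\quad(\eta>0).$$

**Proof.** Let $\hat p=p/\|p\|$, and let $G$ be the squared distance from $Ws'$ to $\mathrm{span}(p,s')$. Since $s'\perp p$,

$$d(s')^2=(Ws',\hat p)^2+G .$$

Put $\zeta=W\hat p-\rho(\hat p)\hat p$. Projecting $w=\beta p-Wp-\beta\delta\xi$ onto $p^\perp$ gives $w=-\|p\|\zeta+O(\delta)$. So $\zeta$ is within $C\delta$ of the line through $s'$, and

$$(Ws',\hat p)^2=(s',\zeta)^2\ge d(\hat p)^2-C\delta^2 .$$

The function $d^2$ is smooth on the whole sphere and $E_s\xi=0$. Hence $E_sd(\hat p)^2\ge d(s)^2-C\delta^2$. Stationarity now gives

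$$\int E_sG\,d\pi_\delta\le C\delta^2. \tag{2.7}$$

On $\{d\ge\eta\}$, $\sqrt G$ is a uniformly Lipschitz function of $\delta\xi$. At $\delta\xi=0$ we have $G=d(Ts)^2-d(s)^2$. Thus Lemma 1(i) and (2.7) give the second estimate.

For the first, it suffices by (2.7) to prove $E_sG\ge c\delta^2/D^2$ when $D=d(s)+\delta$ is small. Rotate the basis within each eigenspace so that $s$ has at most one nonzero coordinate in each. Since $d^2=\sum_k(\lambda_k-\rho)^2s_k^2$, there is an index $i$ with $|s_i|\ge\frac12$ and $s_k=O(d)$ for $k\ne i$. Then $w_i^0=O(d^2)$. So there is a $j$ with $\lambda_j\ne\lambda_i$ and $|w^0_j|\ge cd$. By (H1) we can choose $l$ with $\lambda_l\ne\lambda_i,\lambda_j$.

The minor of the matrix $(p,w,Ww)$ in rows $i,j,l$ is

$$\Delta=(\lambda_l-\lambda_j)p_iw_jw_l+(\lambda_i-\lambda_l)p_jw_iw_l+(\lambda_j-\lambda_i)p_lw_iw_j .$$

It is bounded by the volume spanned by the columns:

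$$|\Delta|\le\|p\|\,\|w\|^2\sqrt G\le CD^2\sqrt G .$$

The numbers $p_j,p_l,w_i,w_j,w_l$ are $O(D)$, and they differ by $O(\delta)$ from their values at $\xi=0$. Using (2.3) in the first term, we get

$$\Delta=\Delta_0+(\lambda_l-\lambda_j)s_i\,(w_j^0-\delta\lambda_j\xi_j)(w_l^0-\delta\lambda_l\xi_l)+O(\delta D^2),$$

where $\Delta_0$ does not depend on $\xi$.

As $n\ge3$, the pair $(\xi_j,\xi_l)$ has a density in the plane. The covariance matrix of $(\xi_j,\xi_l,\xi_j\xi_l)$ is therefore positive definite. By compactness this holds uniformly in $s$ and in the basis. The standard deviation of $\Delta$ is thus at least

$$c(\delta|w_j^0|+\delta^2)-C\delta D^2\ge c'\delta D$$

for small $D$. Hence $E_sG\ge c\delta^2/D^2$. ♦

Through Lemma 7, fix a sequence $\delta\to0$ and stationary distributions $\pi_\delta$ that converge weakly to some $\pi$. By Lemma 3, $d>0$ and $Z=0$ hold $\pi$-almost everywhere. Since $s'\to Ts$ uniformly on each set $\{d\ge\eta\}$, the measure $\pi$ is invariant under $T$.

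For smooth $F$, Taylor expansion in $\delta\xi$ gives

$$E_sF(s')=F(Ts)+\delta^2LF(s)+O(\delta^3), \tag{2.8}$$

locally uniformly on $\{d>0\}$. This defines a smooth function $LF$, whose value at $s$ depends only on $F$ near $Ts$. If $F\ge0$ and $F(Ts)=0$, then $LF(s)\ge0$.

The next lemma excludes all unstable cycles, and also the neutral ones at the ends of the stable family.

**Lemma 4.** *Let $P_*=\sqrt{\ell_*/(8h^2)}$. Then $\pi$ is concentrated on $K=\{y=0,\ P>P_*\}$.*

**Proof.** Fix an index $i$, a number $0<\theta<\frac12$, and a number $0<\eta<1$ with $\pi\{d=\eta\}=0$. Let

$$U=\{d>\eta\}\cap\bigl(\{\mu_i<-1+\theta\}\cup\{\mu_i>1+\eta\}\bigr).$$

Since $|(\mu_i-1)s_i|\le Z$, we have $|s_i|\le Z/\eta$ on $U$. Take a smooth $\chi$ with $0\le\chi\le1$ and compact support in $U$. Put

$$F(s)=\chi(s)g(s_i),\qquad g(x)=\frac{\varepsilon^2x^2}{\varepsilon^2+x^2}.$$

We have $g(x)\le\min(x^2,\varepsilon|x|)$ and $g(\mu x)\ge\min(1,\mu^2)g(x)$. On $U$ this gives

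$$F-F\circ T^2=\chi\,[g(s_i)-g(\mu_is_i)]+[\chi-\chi\circ T^2]\,g(\mu_is_i)\le\bigl(2\theta\eta^{-2}+C_{\chi,\eta}\,\varepsilon\bigr)Z^2 .$$

The final inequality also holds outside $U$, where $F=0$.

Apply stationarity over two steps, discard the nonnegative contribution from $\{d<\eta\}$, and use (2.8) twice. We get

$$\delta^2\int_{d\ge\eta}\bigl[L(F\circ T)+(LF)\circ T\bigr]d\pi_\delta\le\int_{d\ge\eta}(F-F\circ T^2)\,d\pi_\delta+O(\delta^3).$$

By Lemma 3,

$$\int_{d\ge\eta}\bigl[L(F\circ T)+(LF)\circ T\bigr]d\pi\le C_\eta\theta+C_{\chi,\eta}\,\varepsilon .$$

Let $T^2s=s$. Then $F(s)=0$, so both terms in the bracket are nonnegative at $s$. If moreover $\chi(s)>0$, then $s_i=(Ts)_i=0$. A step from $Ts$ then produces the $i$-th coordinate $-\delta\lambda_i\xi_i/d+O(\delta^2)$. Hence

$$LF(Ts)=\chi(s)\lambda_i^2\,E_{Ts}\xi_i^2/d^2\ge c\chi(s),$$

with $c$ depending only on $W$ and $M$.

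Let $\varepsilon\to0$ and then $\chi\uparrow1_U$. This gives $\pi(U)\le C_\eta\theta$. Letting $\theta\to0$ and then $\eta\to0$, we find that $-1<\mu_i\le1$ almost everywhere, for every $i$.

In Lemma 1(ii), the inequalities $\mu_1,\mu_n\le1$ force $\lambda=\lambda_1$ and $\lambda'=\lambda_n$. Thus $y=0$. By (2.5), the inequalities $\mu_i>-1$ then say that $P>P_*$. ♦

The motion along $K$ takes on the order of $\delta^{-2}$ steps. We therefore need to control excursions away from $K$ even when their frequency is only of order $\delta^2$. Let $\Omega=\{P\ge P_*/4\}$.

**Lemma 5.** *(i) For $0<\eta<\eta'<P_*$,*

$$\int_{P\ge\eta}\|y\|^2d\pi_\delta=O(\delta^2),\qquad \int_{\eta\le P\le\eta'}\|y\|^2d\pi_\delta=o(\delta^2).$$

*(ii) If $F$ is smooth on $\{P>0\}$ and $F\circ T-F=O(\|y\|^2)$ on $\Omega$, then*

$$\int_\Omega(F\circ T-F)\,d\pi_\delta=-\delta^2\int LF\,d\pi+o(\delta^2).$$

**Proof.** Suppose that $H$ is smooth on the sphere and vanishes for $P\le\eta/2$. Stationarity, (2.8) and Lemma 4 give

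$$\int_{P\ge\eta/2}(H\circ T-H)\,d\pi_\delta+\int_{P<\eta/2}E_sH(s')\,d\pi_\delta=-\delta^2\int LH\,d\pi+o(\delta^2). \tag{2.9}$$

Take $H=f(P)$, with $f$ smooth, nondecreasing and zero on $[0,\eta/2]$. Both integrands on the left are nonnegative. If $f'>0$ on $(\eta/2,1]$, then (2.4) gives the first estimate in (i).

Now let $f'>0$ on $(\eta/2,P_*)$, and let $f$ be constant beyond $P_*$. Then $LH=0$ on $K$, so both terms on the left are $o(\delta^2)$. By (2.4), the first term gives the second estimate in (i). The second term gives

$$\int_{P<\eta/2}\Pr\nolimits_s\{P(s')\ge\eta\}\,d\pi_\delta=o(\delta^2). \tag{2.10}$$

For (ii), take $\eta=P_*/2$ and $H=\chi(P)F$. Here $\chi$ is smooth, zero below $P_*/2$, and one above $3P_*/4$. The second term in (2.9) is $o(\delta^2)$ by (2.10). The difference between $H\circ T-H$ and $F\circ T-F$ is $O(\|y\|^2)$ on $\Omega$, and it vanishes for $P\ge3P_*/4$. Its integral is $o(\delta^2)$ by (i). Finally, $LH=LF$ on $K$. ♦

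**Lemma 6.** $\displaystyle\int_\Omega\|y\|^4d\pi_\delta=o(\delta^2)$.

**Proof.** For $s\in\Omega$, let $\bar s$ be the normalized projection of $s$ onto the plane $y=0$. As a function of $(\bar s,y)$, $\mu_i$ is smooth and even in $y$. Hence

$$\mu_i(s)=\mu_i(\bar s)+O(\|y\|^2). \tag{2.11}$$

Since $P(\bar s)\ge P(s)$, (2.5) gives $1-2P_*^2/P(s)^2\le\mu_i(\bar s)\le1$. On $\Omega$ we therefore have

$$\mu_i^4\le1+C\|y\|^2+C(P_*-P)_+ .$$

Also $P\circ T^2\ge P(1+c\|y\|^2)$. Choose an integer $q$ with $qc\ge C+1$, and put $\Phi=\|y\|^4P^{-q}$. Then

$$\Phi\circ T^2\le\Phi\,\frac{1+C\|y\|^2+C(P_*-P)_+}{1+(C+1)\|y\|^2}.$$

With new constants, this gives

$$\Phi\circ T^2-\Phi\le-c\|y\|^6+C\|y\|^2(P_*-P)_+. \tag{2.12}$$

Apply Lemma 5(ii) to $F=\Phi+\Phi\circ T$. Since $F=O(\|y\|^4)$, we have $LF=0$ on $K$. So the left side of (2.12) has integral $o(\delta^2)$ over $\Omega$.

By Lemma 5(i), the last term has integral at most $o(\delta^2)+C(P_*-\eta')\delta^2$, for every $\eta'\in(P_*/4,P_*)$ and with $C$ independent of $\eta'$. This integral is thus also $o(\delta^2)$. Consequently $\int_\Omega\|y\|^6d\pi_\delta=o(\delta^2)$. The Cauchy–Schwarz inequality and $\int_\Omega\|y\|^2d\pi_\delta=O(\delta^2)$ finish the proof. ♦

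We can now identify $\pi$. For $P(s)>0$, let $\varphi(s)\in(0,\pi/2)$ be the polar angle of $(s_1,s_n)$ modulo $\pi/2$. On $K$ it ranges over

$$J=\{\varphi\in(0,\pi/2):\ 2h^2\sin^22\varphi>\ell_*\}.$$

For $\varphi\in J$, write $e=e(\varphi)$, $\bar e=e(\varphi+\pi/2)$, and

$$d=h\sin2\varphi,\quad \rho=(e,We),\quad\bar\rho=(\bar e,W\bar e),\quad m=(e,Me),\quad\bar m=(\bar e,M\bar e).$$

Define

$$V=m\,(\bar e,N\bar e)+\bar m\,(e,Ne),$$

$$B=(\bar m-m)(e,N\bar e)+\frac1d{\sum}'N_{ii}\lambda_i\left[m-\bar m+\lambda_i\,\frac{m(\bar\rho-\lambda_i)-\bar m(\rho-\lambda_i)}{2d^2-\ell_i}\right], \tag{2.13}$$

$$\psi(\varphi)=\frac1{V(\varphi)}\exp\int_{\pi/4}^\varphi\frac{2B(x)}{V(x)}\,dx. \tag{2.14}$$

**Lemma 7.** *Under $\pi$, the angle $\varphi$ has a density proportional to $\psi$ on $J$.*

**Proof.** Let $s\in\Omega$, with $\|y\|+\delta$ small. By (2.5), the polar angle of $s'$ is that of $p$, minus $\sigma\pi/2$, plus a small angle $\alpha$. The relation $(p,s')=0$ reads

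$$\sigma\sin\alpha\,\|(p_1,p_n)\|\,\|(s'_1,s'_n)\|=-{\sum}'p_is_i' .$$

Therefore

$$\varphi(s')=\varphi(p)-\sigma{\sum}'p_is'_i+O\bigl((\|y\|+\delta)^4\bigr). \tag{2.15}$$

Put

$$Q_i(s)=\sigma s_i(Ts)_i=\sigma s_i^2\,\frac{\rho(s)-\lambda_i}{d(s)}.$$

Since $T$ changes the sign $\sigma$, we have $Q_i\circ T=-\mu_iQ_i$. With $\delta=0$, (2.15) gives $\varphi\circ T=\varphi-\sum'Q_i+O(\|y\|^4)$.

Let $f$ be smooth, with $f'$ compactly supported in $J$. Define

$$F(s)=f(\varphi)-f'(\varphi){\sum}'\frac{Q_i(s)}{1+\mu_i(\bar s)} .$$

The denominators depend only on $\varphi$ and are positive on $J$, so $F$ is smooth on $\{P>0\}$. By (2.11), the terms of second order in $y$ cancel in $F\circ T-F$. Thus $F\circ T-F=O(\|y\|^4)$ on $\Omega$. Lemmas 5 and 6 give

$$\int LF\,d\pi=0. \tag{2.16}$$

To compute $LF$ at $s=e(\vartheta)\in K$, put $s^\perp=e(\vartheta+\pi/2)$. Up to terms $O(\delta^3)$, and for $1<i<n$,

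$$\varphi(p)=\varphi(s)+\delta(\xi,s^\perp)-\delta^2(\xi,s)(\xi,s^\perp),$$

$$p_is_i'=-\frac{\delta^2\lambda_i\xi_i^2}d,\qquad Q_i(s')=-\sigma\,\frac{\delta^2\lambda_i^2\xi_i^2\,(\rho(Ts)-\lambda_i)}{d^3}.$$

Using (2.15) and $d^2(1+\mu_i)=2d^2-\ell_i$, we obtain

$$\frac{n\,LF(s)}{(s,Ms)}=\frac{f''}2(s^\perp,Ns^\perp)+f'\left[-(s,Ns^\perp)+\frac\sigma d{\sum}'N_{ii}\left(\lambda_i+\frac{\lambda_i^2(\rho(Ts)-\lambda_i)}{2d^2-\ell_i}\right)\right].$$

The points of $K$ with a given $\varphi$ are $\pm e$, where $\sigma=1$, and $\pm\bar e$, where $\sigma=-1$. The map $T$ exchanges the two pairs and preserves $\pi$. Given $\varphi$, each pair thus has probability $\frac12$. Let $\nu$ be the distribution of $\varphi$. Then (2.16) becomes

$$\int_J\left(\tfrac12Vf''+Bf'\right)d\nu=0 .$$

Here $f'$ is an arbitrary test function on $J$, so $(V\nu)'=2B\nu$ in the sense of distributions. The coefficients are smooth on $J$ and $V>0$. Hence $\nu$ is a multiple of $\psi\,d\varphi$ on $J$. By Lemma 4, $\nu(J)=1$. ♦

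This leads to our main result. Define

$$\gamma(\varphi)=\frac12\ln\left(1+\frac{\lambda_1\lambda_n}{h^2\sin^22\varphi}\right),\qquad \gamma_0=\frac{\int_J\gamma\,\psi\,d\varphi}{\int_J\psi\,d\varphi}. \tag{2.17}$$

**Theorem 8 (Convergence rate for small random errors).** *Assume (H1) and (H2). For each $\varepsilon>0$ there is a $\delta_0>0$, depending also on $A$, $M$ and the distribution of $u$, with the following property. If $0<\delta\le\delta_0$ and $r_0\ne0$, then the iteration (2.1) almost surely satisfies*

$$\limsup_{k\to\infty}\,\bigl|\mathrm{cnvrte}(0,k)-\gamma_0\bigr|\le\varepsilon .$$

*Moreover,*

$$\gamma_-:=\ln\frac{\kappa+1}{\kappa-1}\ <\ \gamma_0\ <\ \gamma_+:=\frac12\ln\left(1+\frac{2\lambda_1\lambda_n}{\ell_*}\right).$$

**Proof.** By Lemma 2 and weak compactness, it suffices to show that $\int\Gamma_\delta\,d\pi_\delta\to\gamma_0$ whenever $\delta\to0$ and $\pi_\delta\to\pi$.

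Lemmas 2 and 3 give $\int\Gamma_\delta^2\,d\pi_\delta\le C$ and $\pi_\delta\{d<\eta\}\le C(\eta+\delta)^2$. The set $\{d<\eta\}$ therefore contributes at most $C(\eta+\delta)$ to the integral. On $\{d\ge\eta\}$, $\Gamma_\delta$ converges uniformly to its value for an exact step. By (2.6), this value is $\gamma(\varphi)$ on $K$. Lemmas 4 and 7 now give the limit $\gamma_0$.

Finally, $\gamma(J)=[\gamma_-,\gamma_+)$, and $\gamma_-$ is attained only at $\varphi=\pi/4$. ♦

Theorem 8 shows that errors can help for every system that satisfies (H1). The open sets $\{P>\frac12-\eta\}$ are invariant under $T$, and they shrink to the points $y=0$, $\varphi=\pi/4$ as $\eta\to0$. On them, the rate of every exact step is $\gamma_-+o(1)$. So there is an open set of starting vectors from which, for all sufficiently small $\delta>0$, the inexact method almost surely has a higher asymptotic rate than the exact one. The difference does not vanish as $\delta\to0$.

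## 2.4 Proof that the bounds in Theorem 8 are optimal

Fix $W$. Any symmetric positive definite $M$ defines a system with $A=M^{1/2}WM^{1/2}$, so we may regard $\gamma_0$ as a function of $M$.

**Lemma 9.** *For fixed $W$, the rate $\gamma_0$ is continuous in $M$.*

**Proof.** The only terms of (2.13) that are unbounded on $J$ have $\ell_i=\ell_*$. For these, at an endpoint of $J$,

$$(\rho-\lambda_i)(\bar\rho-\lambda_i)=\mu_id^2=-d^2<0 .$$

Near the left endpoint this gives $\rho<\lambda_i<\bar\rho$, so the unbounded terms are positive. Near the right endpoint the inequalities are reversed, and these terms are negative. Hence $\int_{\pi/4}^\varphi2B/V$ is bounded above on $J$, locally uniformly in $M$. Dominated convergence applies to (2.17). ♦

**Theorem 10.** *Let $0<\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$ be given, with $n\ge3$. Over all symmetric positive definite pairs $A,M$ for which $M^{-1}A$ has these eigenvalues, $\gamma_0$ takes exactly the values in $(\gamma_-,\gamma_+)$.*

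**Proof.** The positive definite matrices form a connected set. By Theorem 8 and Lemma 9, it suffices to make $\gamma_0$ arbitrarily close to $\gamma(\varphi_0)$, for any given $\varphi_0\in J$.

Let $0<\varepsilon<1$. In the orthonormal basis $e(\varphi_0),\,e_2,\,e(\varphi_0+\pi/2),\,e_3,\dots,e_{n-1}$, define

$$M_\varepsilon=\begin{pmatrix}1&\sqrt{1-\varepsilon^2}\\ \sqrt{1-\varepsilon^2}&1\end{pmatrix}\oplus(\varepsilon)\oplus I_{n-3}.$$

The compressions of $M_\varepsilon$ and $M_\varepsilon^{-1}$ to the plane $y=0$ are $\mathrm{diag}(1,\varepsilon)$ and $\varepsilon^{-2}\mathrm{diag}(1,\varepsilon)$.

In the original basis, put $M=XM_\varepsilon X$ with $X=\mathrm{diag}(1,\theta^{-1/2},\dots,\theta^{-1/2},1)$ and $\theta>0$. This leaves both compressions unchanged, and it multiplies $N_{ii}$ by $\theta$ for $1<i<n$. Thus

$$V=2\varepsilon^{-2}m\bar m,\qquad B=\varepsilon^{-2}(\bar m-m)(e,M\bar e)+\theta B_1,$$

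where $B_1$ does not depend on $\theta$. Since $dm/d\varphi=-d\bar m/d\varphi=2(e,M\bar e)$, we have $B=V'/4+\theta B_1$.

As in Lemma 9, $\int_{\pi/4}^\varphi B_1/V$ is bounded above on $J$. So, as $\theta\to0$, $\psi$ converges boundedly to a positive multiple of $(m\bar m)^{-1/2}$. Here

$$m=\cos^2(\varphi-\varphi_0)+\varepsilon\sin^2(\varphi-\varphi_0),\qquad \bar m=\sin^2(\varphi-\varphi_0)+\varepsilon\cos^2(\varphi-\varphi_0).$$

As $\varepsilon\downarrow0$, $(m\bar m)^{-1/2}$ increases to $2/|\sin2(\varphi-\varphi_0)|$. This function is not integrable at $\varphi_0$, and it is bounded on $J$ outside any neighbourhood of $\varphi_0$. The normalized densities therefore concentrate at $\varphi_0$. ♦

## 3 The case $M=I$ and the model problem

Let $M=I$, as in most of the experiments of Munthe-Kaas. Then $V=2$, and $\bar\rho-\rho=2h\cos2\varphi$ is the derivative of $d$. Integrating (2.14) gives

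$$\psi\propto{\prod}'\left(1-\frac{\ell_i}{2d^2}\right)^{a_i},\qquad a_i=\frac{\lambda_i^2}{2\ell_i}.$$

Substitute $t=|\cot2\varphi|$, and put

$$t_i^2=\frac{2h^2}{\ell_i}-1\ge1,\qquad \Psi(t)={\prod}'\left(1-\frac{t^2}{t_i^2}\right)_+^{a_i},\qquad \omega=\frac{2\sqrt\kappa}{\kappa+1}.$$

Then $\gamma=\gamma_-+\frac12\ln(1+\omega^2t^2)$, and (2.17) becomes

$$\gamma_0=\ln\frac{\kappa+1}{\kappa-1}+\frac12\,\frac{\displaystyle\int_0^\infty\ln(1+\omega^2t^2)\,\frac{\Psi(t)}{1+t^2}\,dt}{\displaystyle\int_0^\infty\frac{\Psi(t)}{1+t^2}\,dt}. \tag{3.1}$$

In this section all constants are absolute, and $\asymp$ means equality up to such constants. We put

$$S={\sum}'\frac{a_i}{t_i^2}={\sum}'\frac{\lambda_i^2}{2(2h^2-\ell_i)} .$$

**Theorem 11.** *Assume (H1) and $M=I$. Then $\gamma_0$ is smaller than the Chebyshev rate:*

$$\gamma_0<\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

*If also $\kappa\ge2$, then*

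$$\gamma_0\asymp\frac{\lambda_1}{\min(\lambda_n,\Lambda)},\qquad\text{where}\quad \Lambda^2=\lambda_{n-1}\lambda_n+\sum_{i=2}^{n-1}\lambda_i^2 .$$

**Proof.** The function $\Psi$ is nonincreasing and not constant, while $\ln(1+\omega^2t^2)$ is strictly increasing. By Chebyshev's integral inequality, replacing $\Psi$ by $1$ strictly increases (3.1). Since

$$\int_0^\infty\frac{\ln(1+\omega^2t^2)}{1+t^2}\,dt=\pi\ln(1+\omega),$$

we get $\gamma_0<\gamma_-+\ln(1+\omega)$. This is the first claim.

Now let $\kappa\ge2$, so that $\gamma_-\asymp\omega^2\asymp1/\kappa$ and $h\asymp\lambda_n$. Define $\tau>0$ by $\tau^{-2}=S+\max_{1<i<n}t_i^{-2}$, and put $\tau_1=\min(\tau,\sqrt\kappa)$. The inequalities $\ln(1-x)\le-x$ for $x<1$, and $\ln(1-x)\ge-2x$ for $0\le x\le\frac14$, give

$$\Psi(t)\le \exp(1-t^2/\tau^2)\quad(t\ge0),\qquad \Psi(t)\ge \exp(-\tfrac12)\quad(0\le t\le\tau/2).$$

The denominator in (3.1) thus lies between $c\min(1,\tau)$ and $\pi/2$. The numerator is at most $C\omega^2\tau$. Together with the first claim, this gives $\gamma_0\le C(1+\tau_1)/\kappa$.

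If $\tau_1\ge4$, the interval $[1,\tau_1/2]$ contributes at least $c\omega^2\tau_1$ to the numerator. If $\tau_1<4$, we use $\gamma_0>\gamma_-$. In both cases

$$\gamma_0\asymp(1+\tau_1)/\kappa .$$

Since $h^2\le2h^2-\ell_i\le2h^2$,

$$\tau_1^{-2}\asymp\lambda_n^{-2}\left(\ell_*+\lambda_1\lambda_n+{\sum}'\lambda_i^2\right).$$

The identity $\ell_i+\lambda_1\lambda_n+\lambda_i^2=\lambda_i(\lambda_1+\lambda_n)$ shows that the expression in parentheses is $\asymp\Lambda^2$. Hence $\gamma_0\asymp\lambda_1/\lambda_n+\lambda_1/\Lambda$. ♦

For fixed $n$, small errors therefore replace $\lambda_n$ in the condition number by $\sqrt{\lambda_{n-1}\lambda_n}$, up to a factor bounded in terms of $n$. For the spectrum $\{1,2,\kappa\}$, for example, $\gamma_0\asymp\kappa^{-1/2}$ while $\gamma_-\asymp\kappa^{-1}$.

The model problem $-u_{xx}=1$, $u(0)=u(1)=0$, has no such gap at the top of its spectrum. Its gain is small, and we can find the leading term.

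**Corollary 12.** *Let $A=\mathrm{tridiag}(-1,2,-1)$ have order $n$, and let $M=I$. As $n\to\infty$,*

$$\frac{\gamma_0}{\gamma_-}=1+\frac1n+o\!\left(\frac1n\right).$$

**Proof.** The eigenvalues are $\lambda_i=2-v_i$ with $v_i=2\cos\frac{i\pi}{n+1}$. Thus $h=v_1=2+O(n^{-2})$ and $\ell_i=h^2-v_i^2$. The $v_i$ are symmetric about zero, so

$$S=\frac12{\sum}'\frac{4+v_i^2}{h^2+v_i^2}=\frac n2+O(1).$$

We have $\Psi(t)\le\exp(-St^2)$ for all $t$. Since $t_i^2\ge1$, we also have $\Psi(t)\ge\exp(-St^2-St^4)$ for $t\le\frac12$. Substitute $t=x/\sqrt S$ in (3.1). Dominated convergence gives

$$\gamma_0-\gamma_-\sim\frac{\omega^2}{2S}\,\frac{\int_0^\infty x^2\exp(-x^2)\,dx}{\int_0^\infty \exp(-x^2)\,dx}=\frac{\omega^2}{4S}.$$

Finally, $\gamma_-=-\frac12\ln(1-\omega^2)\sim\omega^2/2$. ♦

The experiments of Munthe-Kaas measure short runs at fixed $\delta$. Corollary 12 describes the long-run rate as $\delta\to0$, and it is not a prediction for those individual runs.

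## 4 Acknowledgements

The question and the error model come from Munthe-Kaas (87). The use of empirical distributions in Lemma 2 goes back to Breiman (60). Lemma 7 uses the perturbed test function method of Papanicolaou, Stroock and Varadhan (77). Diffusion along an attracting manifold of equilibria is the subject of Katzenberger (91). The closest work we know in which such a manifold loses its stability is Hu (20). It treats a planar stochastic differential equation whose unperturbed flow has a conserved quantity, and it finds a repulsion from the neutral point of the same type as in (2.13).
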